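# How Much of a Hierarchy Must Be Inspected to Estimate Banzhaf Power?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a balanced hierarchical voting game, a voter's Banzhaf power index (BPI) depends only on the local rules between that voter and the root. For unbalanced games, Randolph, Goktas, and Greenwald give an algorithm that inspects every local rule. We determine how much of this traversal can be avoided when the tree is known.

Consider monotone games with $n$ voters, a fixed branching factor, and no dummy voters. To estimate BPI within a fixed additive error below $1/2$, with success probability tending to 1, we show that
$$(1+o(1))\,\frac{n}{\log_2\log_2 n}$$
inspections are necessary and sufficient in the worst case. The lower bound holds for a single voter in a binary tree of logarithmic depth. The upper bound holds for all voters simultaneously, at any depth. If we require relative error, forbid randomness, or allow dummies, then $\Omega(n)$ inspections are necessary.

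**Keywords:** Banzhaf Power Index, Voting Games, Query Complexity, Read-Once Formulas

## 1 Introduction

Many collective decisions are made in stages. Citizens instruct councils, which instruct larger councils, each according to its own rule. Someone who wants to measure the power of one citizen faces a basic question: how many of these rules must be looked up?

The standard model is a hierarchical voting game, a tree with voters at the leaves and a local rule at every other node. A voter's Banzhaf power index (BPI) is the probability that the voter decides the outcome when everyone else votes by tossing a coin.

Randolph, Goktas, and Greenwald [1] show that the cost of computing BPI depends on *balance*, the property that exactly one of each coalition and its complement wins. In a balanced game, BPI is a product of local indices along one path (see also Owen [2]). In an unbalanced game, their algorithm counts the winning coalitions of every subgame, even for a single voter. Access to the rules can be the expensive part. In their application to sentiment analysis, the tree comes from a parser, while evaluating a rule means running a classifier.

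It is natural to hope that an approximation could ignore most of the tree. We show that it can, but that the worst-case saving is only a factor of $\log\log n$.

**Contributions.** We take the tree as known and charge one unit for each local rule inspected. Our first result is a binary hierarchy in which changing any one of about $n/\log\log n$ rules moves a voter's BPI from nearly 1 to nearly 0.

Our main theorem shows that this example is the worst possible, including its leading constant, among dummy-free games with any fixed branching factor. Table 1 summarizes the results. They concern inspections, not running time, and they are asymptotic: we do not claim a practical speedup.

| Games | Task | Inspections |
|---|---|---|
| Balanced | Exact | At most the depth [1] |
| Dummy-free | Exact, or within a factor $3/2$ | $\Theta(n)$ |
| Dummy-free | Additive error, deterministic | $\Theta(n)$ |
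| Dummies allowed | Additive error, randomized | $\Theta(n)$ |
| Dummy-free | Additive error, randomized | $(1+o(1))\,n/\log_2\log_2 n$ |

*Table 1: Worst-case cost for one voter, with fixed branching factor, fixed additive error below $1/2$, and success probability $1-o(1)$. The last four rows also hold for all voters at once.*

The closest algorithms come from databases. Abramovich et al. compute all Banzhaf values of a decomposition tree in linear time [4]. They also give a deterministic approximation that can stop before the tree is fully expanded [3], without a sublinear worst-case guarantee. Bachrach et al. [5] estimate BPI from random coalitions, treating each evaluation of the game as one step. We use sampling too, and our work lies in making each evaluation cheap.

Hierarchical games are monotone read-once formulas. Their randomized evaluation has been studied from Snir [6] and Saks and Wigderson [7] to Ben Daniel's recent lower bound [8]. In that setting the gates are known and the votes are hidden. Here the algorithm chooses the votes and the gates are hidden. Fischer, Goldhirsh, and Lachish [9] test whether an input is at constant *relative* distance from satisfying a known formula. We need a related one-sided test, for distances that may be a vanishing fraction of the input. We know of no earlier sublinear bound for our problem.

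Section 2 fixes notation. Section 3 gives the lower bounds and Section 4 the matching algorithm. All proofs are in the supplementary material that follows the conclusion.

## 2 Voting Games

A **voting game** on $r$ players is a monotone function $g:\{0,1\}^r\to\{0,1\}$ with $g(0,\dots,0)=0$ and $g(1,\dots,1)=1$. A set of players is **winning** if $g$ equals 1 on its indicator vector. A player on whom $g$ does not depend is a **dummy**.

### 2.1 Hierarchical Voting Games

**Syntax.** A **hierarchical voting game** is a rooted tree whose $n$ leaves are voters. Each internal node $v$ has between 2 and $b$ children and carries a voting game $g_v$ on them, its **local rule**. The hierarchy is **dummy-free** if no local rule has a dummy. Equivalently, every voter has positive power.

**Tree nomenclature.** The **weight** $w(v)$ is the number of voters below $v$. We fix a child $h(v)$ of maximum weight and call it **heavy**. The other children are **light**, and their total weight is $s(v)=w(v)-w(h(v))$. Nodes are **disjoint** if they have no leaves in common.

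**Semantics.** A vector $x$ of votes gives each node a value $x_v$, obtained by applying $g_v$ to the values of its children. We write $F(x)$ for the value of the root.

**Inspections.** An algorithm is given the tree. An **inspection** of $v$ reveals all of $g_v$. This takes at most $2^b$ evaluations of $g_v$, so our results also determine the number of local evaluations up to a constant factor.

Throughout, $b$ is fixed, $n$ is sufficiently large, $\log$ is to base 2, and
$$L=\log\log n .$$

## 3 Lower Bounds for the Banzhaf Power Index

The BPI of voter $i$ is
$$\beta_i=\Pr_x[\text{changing } x_i \text{ changes } F(x)],$$
where $x$ is uniform.

Our example modifies the tribes function of Ben-Or and Linial [10]. A motion passes if any one of many provinces approves it. Within a province, it must be proposed unanimously by a committee of about $\log n$ voters. It must then clear a chain of about $\log n$ review panels, each of about $L$ voters, in which one supporter suffices.

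Proposals almost never occur, while the panels almost always approve. So if any one panel is given the right to propose, the motion goes from almost surely failing to almost surely passing. There are about $n/L$ panels.

**Theorem 1.** *Fix $\varepsilon<1/2$. There are a binary tree with $n$ voters and depth $O(\log n)$, and a voter $i$, with the following property. Suppose an algorithm estimates $\beta_i$ within $\pm\varepsilon$, with probability at least $1-\gamma$, in every dummy-free game on this tree. Then in one such game its expected number of inspections is at least $(1-2\gamma)(1-o(1))\,n/L$.*

Each of three natural strengthenings of the task forces a linear number of inspections.

**Theorem 2.** *Fix $\varepsilon<1/2$. On binary trees of depth $O(\log n)$, each of the following requires $\Omega(n)$ inspections in the worst case:*

1. *estimating $\beta_i$ within a factor $3/2$, with probability $2/3$, in dummy-free games;*
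2. *estimating $\beta_i$ within $\pm\varepsilon$ deterministically, in dummy-free games;*
3. *estimating $\beta_i$ within $\pm\varepsilon$, with probability $2/3$, when dummies are allowed.*

## 4 A Matching Algorithm

We aim to decide a random election with few inspections. After examining the top of the tree, the algorithm is left with known rules applied to small unexplored subtrees. We study that situation first.

A **priced game** is a hierarchical game with known rules and hidden leaf values. Its leaves have positive integer weights with total at most $n$, and $w(v)$ is now the total weight of the leaves below $v$. **Reading** a leaf reveals its value and costs its weight. Reading a node means reading all its leaves.

The **margin** $\mu(v)$ is the least number of leaves that must be switched from 0 to 1 to make $x_v=1$. A **$(\kappa,K,f)$-certifier** is a randomized procedure that succeeds or fails and, for every node $v$ of every priced game and every $x$:

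- has expected cost at most $\kappa\, w(v)$;
- succeeds only if $x_v=0$;
- fails with probability at most $f$ if $\mu(v)\ge K$.

The first lemma says that a modest margin allows a cheap proof of defeat, however large the subtree is.

**Lemma 1.** *For each fixed $c\ge1$, there is an $(L^{-c},K,L^{-c})$-certifier with $K=2^{O((\log L)^2)}$.*

Now let the leaves be random. A subtree with a very predictable value usually has a large margin, so Lemma 1 settles it. A less predictable subtree is typically not decisive for a much larger one. Evaluating children in random order, as in [6, 7], then has a constant chance of skipping it. Applying this dichotomy at many scales gives the next lemma. Set
$$S=\lceil 2^{L-\sqrt L}\rceil .$$

**Lemma 2.** *Fix $c\ge1$. Suppose the leaves of a priced game have weight at most $S$ and are independent, with unknown means in $[2^{-S},1-2^{-S}]$. Then the value of the root can be determined, without error, at expected cost at most $n/L^c$.*

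It remains to examine the top of the tree. In a dummy-free game, the light children of $v$ make the heavy child irrelevant with probability at least $2^{-s(v)}$. A walk down nodes with $s(v)$ somewhat below $L$ therefore ends quickly. Only about $n/L$ nodes in the top of the tree have larger $s(v)$, and we inspect them all.

**Lemma 3.** *Every tree has a set $Z$ of at most $(1+o(1))\,n/L$ nodes with the following property. Fix $c\ge1$, a dummy-free game on the tree, and a node $u$. Once $Z$ has been inspected, $x_u$ can be determined without error, for uniformly random $x$, using at most $n/L^c$ further inspections in expectation.*

Since $Z$ does not depend on $x$, its cost is paid only once, however many coalitions are sampled. This is why the leading constant does not depend on the accuracy.

**Theorem 3.** *Fix $b$. There is a randomized algorithm that, in every dummy-free hierarchical voting game with branching factor at most $b$, inspects at most $(1+o(1))\,n/L$ nodes. With probability $1-o(1)$, it estimates the BPI of every voter within $\pm1/L$.*

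Theorem 1 with $\gamma=o(1)$ shows that this is optimal up to a factor $1+o(1)$.

## 5 Conclusion

In the worst case, the full traversal in [1] is optimal up to a constant factor for exact computation. For randomized additive estimates in dummy-free games with fixed branching factor, the optimal number of inspections is asymptotic to $n/\log\log n$. We leave open whether this bound survives when the branching factor grows with $n$, and what the corresponding bound is for the Shapley–Shubik index.

## Supplementary Material

### A. Proofs of Theorems 1 and 2

We use a standard observation. Suppose each of the games $G_1,\dots,G_M$ differs from $G_0$ at a single node, and these nodes are distinct. Suppose also that no answer is correct for both $G_0$ and $G_j$. With the same coins, an algorithm behaves identically on $G_0$ and $G_j$ until it inspects the changed node. If its error probability is at most $\gamma$, it must inspect that node in $G_0$ with probability at least $1-2\gamma$. Its expected cost on $G_0$ is thus at least $(1-2\gamma)M$.

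Large ANDs and ORs below are implemented as binary trees of minimum depth.

**Proof of Theorem 1.** Let $\ell=\lceil\log n\rceil$ and $t=\lceil\log\ell+\log\log\ell\rceil$. A province is the node $C_\ell$ defined by
$$C_0=\text{AND of }\ell\text{ voters},\qquad D_j=\text{OR of }t\text{ voters},\qquad C_j=C_{j-1}\wedge D_j .$$
Let $H$ be the OR of $m=\lfloor (n-1)/(\ell(t+1))\rfloor$ provinces, and let the root be $x_i\vee H$. Add any leftover voters to one copy of $C_0$. In this game $G_0$,
$$\beta_i=\Pr[H=0]\ge1-m2^{-\ell}\ge 1-1/\ell .$$

Now change the rule at one node $C_j$, $j\ge1$, to OR. Its province has value 1 whenever all its $D$'s do, so $\beta_i\le\ell2^{-t}\le1/\log\ell$. All these games are dummy-free, and there are $m\ell=(1-o(1))\,n/L$ such nodes. The observation applies. ∎

**Proof of Theorem 2.** (1) Let all rules be AND, in a tree where the voters other than $i$ form $\lfloor (n-1)/2\rfloor$ sibling pairs. Changing one pair's rule to OR triples $\beta_i$. Since $3>(3/2)^2$, the observation applies.

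(2) Let the root be $x_i\vee H$, where $H$ is the OR of $m=\lfloor(n-1)/\ell\rfloor$ groups of at least $\ell$ voters each. Answer AND to every inspection inside a group. If all rules inside groups are AND, then $\beta_i\ge1-1/\ell$.

After fewer than $n/5$ inspections, at least $m/2$ groups have at most $\ell/2$ inspected nodes. Set the uninspected rules in the groups to OR. By induction, a binary AND/OR tree with $a$ ANDs has a winning set of size at most $a+1$. Each of these groups therefore has value 1 with probability $\Omega(n^{-1/2})$, so $\beta_i=o(1)$. Both completions agree with the answers given.

(3) Use the tree of Theorem 1 with a constant $t$ such that $2^{-t}<1-2\varepsilon$. Let each $C_j$ copy $C_{j-1}$ and ignore $D_j$. Again $\beta_i\ge1-1/\ell$. Changing one $C_j$ to OR gives $\beta_i\le2^{-t}$, and there are $\Omega(n)$ such nodes. ∎

### B. Proof of Lemma 1

Put $\eta=L^{-c-1}$ and $\delta=1/(2b^2)$. Fix $x$, so that all probabilities in this section are over the algorithm's coins. Number the children of a node $1,\dots,r$ by nonincreasing weight, with the heavy child first. We repeatedly use
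$$\mu(v)\le\sum_{i\in A}\mu(i)\qquad\text{for every winning set } A \text{ of children of } v. \tag{1}$$

Let $0<f\le1/\log^2n$, and let $T$ be a $(\kappa,K,f^{10})$-certifier. We build a cheaper certifier in two steps. The first saves cost when it fails. The second turns this into an unconditional saving.

#### B.1 The procedure SEARCH

Let $R=\lceil(2/\eta)\ln(1/f^2)\rceil$ and $K_1=bKR$.

**Claim 1.** *There is a procedure SEARCH$(v)$ that succeeds only if $x_v=0$, such that:*

- *(a) its expected cost is at most $\big(\kappa(1-\delta\Pr[\mathrm{fail}])+4b^2\eta\big)w(v)$;*
- *(b) it succeeds with probability at least $\eta/2$ if $x_v=0$, and fails with probability at most $f^2$ if $\mu(v)\ge K_1$.*

At a leaf, SEARCH reads the leaf with probability $\eta$ and succeeds if it sees 0. At an internal node, we first define the outcome and then explain how to obtain it cheaply.

**The outcome.** Imagine independent runs of $T$ and SEARCH on every child, drawn in advance. Let $z_i=0$ if $T$ succeeds on child $i$, and $z_i=1$ otherwise. Label the children in the order $i=r,\dots,1$:

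- If $g_v(1,\dots,1,0,y_{i+1},\dots,y_r)=0$, with the 0 in position $i$, then $i$ is a **veto** and $y_i=1$.
- Otherwise $i$ is **spare**. Set $y_i=z_i$ if $i\ge2$, and $y_i=0$ if $i=1$.

By induction, $g_v(y)=1$. Also $y_i\ge x_i$ for $i\ge2$.

Let $q=\min\{1,\,s(v)/(\eta w(1))\}$, and toss two independent coins.

- **Repair**, with probability $1-q$. If child 1 is spare, read the light children, and relabel child 1 as a veto if $g_v(0,x_2,\dots,x_r)=0$.
- **Audit**, with probability $\eta$. Read the spare children. The audit succeeds if $g_v$ is 0 when the vetoes are set to 1 and the spare children to their true values.

SEARCH$(v)$ succeeds if SEARCH succeeds on some veto, or if an audit succeeds. By monotonicity, success implies $x_v=0$.

**The execution.** Set $J=1$ if the audit coin is heads. Otherwise choose $J$ uniformly from $\{1,\dots,r\}$.

1. Call SEARCH on children $1,\dots,J-1$ in turn, stopping at the first success. Let $j$ be the successful child, or let $j=J$ if there is none.
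2. For $i=r,\dots,j+1$, compute the label of $i$. Call $T$ on it if it is spare, and SEARCH if it is a veto. Stop with success if such a SEARCH succeeds.
3. Compute the label of $j$, including any repair if $j=1$. If $j$ is a veto, call SEARCH on it unless this was already done, and stop with success if that run succeeds.
4. Carry out the audit if its coin is heads. Otherwise fail.

SEARCH has failed on the children before $j$, so their labels matter only in an audit, and then $j=1$. The execution therefore gives the outcome defined above. Each child receives at most one call, and whether a call is made is independent of that call's own coins.

**Proof of (a).** Let $\mathcal E$ be the event that the run of SEARCH fails on every veto. Let $i^*$ be the first spare child after any repair, and let $w^*$ be its weight. If there is none, put $i^*=r+1$ and $w^*=0$. These are independent of $J$ and of the audit coin.

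On $\mathcal E$, SEARCH is called on every child before $i^*$ and fails. If moreover $J=i^*$, then child $i^*$ receives no call. Each value of $J$ has probability at least $1/(2b)$. So the expected weight $\sigma$ of the children receiving no call satisfies
$$\mathbb E[\mathbf 1_{\mathcal E}\,w^*]\le2b\sigma . \tag{2}$$
Let $a_i$ be the probability that SEARCH is called on $i$. Failure implies $\mathcal E$, and the children from $i^*$ onward weigh at most $bw^*$. Hence
$$\Pr[\text{fail at }v]\,w(v)\le\sum_i a_i\Pr[\text{fail at }i]\,w(i)+2b^2\sigma . \tag{3}$$

An audit is carried out only on $\mathcal E$ and costs at most $bw^*$. By (2), its expected cost is at most $2b^2\eta\sigma$.

A repair is carried out only if $q<1$, and only on the event $\mathcal E'$ that child 1 is initially spare and SEARCH fails on all light vetoes. If $\mathcal E'$ holds and the repair coin is tails, then $\mathcal E$ holds with $w^*=w(1)$. The expected cost of repair is thus at most
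$$\Pr[\mathcal E']\,s(v)=\eta\, q\Pr[\mathcal E']\,w(1)\le2b\eta\sigma .$$

Let $U(v)$ be the expected weight of the leaves of $v$ that lie in no node passed to $T$ during the recursion. Then $U=w$ at leaves, and $U(v)=\sigma+\sum_ia_iU(i)$ elsewhere. By induction, (3) gives $\delta\Pr[\mathrm{fail}]\,w(v)\le U(v)$. Likewise, all reading outside $T$ has expected cost at most $4b^2\eta U(v)$. The calls to $T$ have expected cost at most $\kappa(w(v)-U(v))$. This proves (a).

**Proof of (b).** Define
$$\rho(u)=\min\Big\{R,\Big\lceil\frac{\mu(u)}{bK}\Big\rceil\Big\},\qquad \Delta=\frac{\eta}{2\log n},\qquad \theta(u)=1-\eta+\Delta\log w(u).$$
We show by induction that SEARCH$(u)$ fails with probability at most $\theta(u)^{\rho(u)}$. Since $\theta(u)\le1-\eta/2$, this implies (b). The bound is immediate at leaves, where $\rho\le1$. We will use
$$bf^{10}\le\Delta\eta(1-\eta)^R, \tag{4}$$
which holds because $(1-\eta)^R\ge e^{-2\eta R}\ge f^8/3$ and $f\le1/\log^2n$.

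Let $v$ be internal. Write $\theta=\theta(v)$ and $\rho=\rho(v)$, and assume $\rho\ge1$. Call $z$ **faulty** if $z_i=1$ for some light child with $\mu(i)\ge K$. This has probability at most $bf^{10}$.

Condition on the repair coin and on a $z$ that is not faulty, and let $V$ be the set of vetoes. Since $g_v(y)=1$, inequality (1) gives $\mu(v)\le\sum_{i\in V}\mu(i)+bK$. Hence $\sum_{i\in V}\rho(i)\ge\rho-1$. If equality holds, then $\sum_{i\in V}\mu(i)<\mu(v)$. In that case, by (1), $V$ together with the children of true value 1 is not winning, so an audit would succeed.

The conditional failure probability is therefore bounded by a product of at least $\rho$ factors. There are $\rho(i)$ factors $\theta(i)$ for each $i\in V$, and possibly one factor $1-\eta$. Every factor not coming from child 1 is at most $\theta-\Delta$, because light children weigh at most $w(v)/2$ and $w(v)\ge2$.

*Case $\rho(1)<\rho$.* Some factor does not come from child 1. By (4),
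$$\Pr[\mathrm{fail}]\le(\theta-\Delta)\theta^{\rho-1}+bf^{10}\le\theta^\rho .$$

*Case $\rho(1)\ge\rho$.* Since $x_v=0$, heads on the repair coin makes child 1 a veto for every $z$. So, except when $z$ is faulty and that coin is tails, the conditional failure probability is at most $\max\{\theta(1),\theta-\Delta\}^\rho$. This maximum is at most $\theta-\Delta\eta q$, because
$$\min\Big\{1,\log\frac{w(v)}{w(1)}\Big\}\ge\min\Big\{1,\frac{s(v)}{w(1)}\Big\}\ge\eta q .$$
By (4), $\Pr[\mathrm{fail}]\le(\theta-\Delta\eta q)\theta^{\rho-1}+bf^{10}q\le\theta^\rho$. ∎

#### B.2 The procedure DECIDE

Let $\zeta=(\eta/2)^b$ and $\lambda=1-\zeta/2$. Let $R'$ be the least integer with $\lambda^{R'}\le\eta f$.

**Claim 2.** *There is a $\big((1-\tfrac1{4b^3})\kappa+5b^2\eta,\ bK_1R',\ f\big)$-certifier.*

To **test** a child, call SEARCH on it. Substitute 0 for it in its parent's rule if SEARCH succeeds, and 1 otherwise.

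The procedure DECIDE$(v)$ returns $x_v$ exactly. At a leaf, it reads the leaf. At an internal node, it does the following.

1. Test children $r,r-1,\dots$ only until the remaining rule is the constant 1 or the OR of a possibly empty set $C$ of untested children. This happens at the latest when only child 1 remains.
2. If the remaining rule is an OR, call DECIDE on each member of $C$. If all return 0, return 0.
3. Otherwise raise an **alarm**. Read all tested children, call DECIDE on the untested children not yet evaluated, and return the value of $g_v$.

Let $X(v)\le w(v)$ be the cost of the reading done directly by DECIDE throughout the recursion, excluding tests. The new certifier runs DECIDE$(v)$, but aborts just before any reading step that would take this cost above $\eta w(v)$. It succeeds if DECIDE returns 0.

**Cost.** In the possibly aborted run, let $Y$ be the total weight of tested nodes, and $Y_1$ the weight of those whose test failed. Write $w=w(v)$.

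Consider a visited node at which tests were made, and let $e$ be its last tested child. Its tested children weigh at most $b\,w(e)$ in total.

Suppose the test of $e$ succeeded. Then the remaining rule is neither the constant 1 nor the OR of *all* untested children. Otherwise, by monotonicity, the rule before that test would already have been the constant 1 or an OR. So some untested child, of weight at least $w(e)$, lies outside $C$.

Thus one of three things happens: the test of $e$ failed; the tested children were read in an alarm; or an untested child at least as heavy as $e$ is never visited. The tested nodes and these unvisited children are pairwise disjoint. Summing over visited nodes gives
$$Y\le bY_1+\eta w+b(w-Y).$$
Since $Y\le w$, it follows that
$$Y-\delta Y_1\le\Big(1-\frac{\delta(b+1)}b\Big)Y+\frac{\delta(b+\eta)}b\,w\le\Big(1-\frac1{4b^3}\Big)w .$$
By Claim 1(a), the tests have expected cost at most $\kappa\,\mathbb E[Y-\delta Y_1]+4b^2\eta w$. Direct reading adds at most $\eta w$, which gives the claimed cost.

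**Failure probability.** Now put $\rho(u)=\min\{R',\lfloor\mu(u)/(bK_1)\rfloor\}$. We prove by induction that, without aborting,
$$\mathbb E X(u)\le\lambda^{\rho(u)}w(u). \tag{5}$$
If $\mu(v)\ge bK_1R'$, Markov's inequality then bounds the probability of aborting by $\lambda^{R'}/\eta\le f$, as required. Since $\lambda^{R'}\ge\eta f/2$ and $f\le1/\log^2 n$, we have
$$4b^2f^2\le\zeta\lambda^{R'}. \tag{6}$$

Inequality (5) is trivial when $\rho(u)=0$, which includes all leaves. Let $\rho=\rho(v)\ge1$. A **fault** is a failed test of a child of $v$ with margin at least $K_1$. A fault occurs with probability at most $bf^2$.

Without a fault, the children whose tests failed have total margin below $bK_1\le\mu(v)$. By (1), the remaining rule is then not the constant 1, and every $i\in C$ has $\mu(i)>\mu(v)-bK_1\ge0$. So there is no alarm at $v$, and $\rho(i)\ge\rho-1$ for $i\in C$.

Moreover, with probability at least $\zeta$, every test at $v$ reports the true value. In that case there is no fault, and $\mu(i)\ge\mu(v)$ for all $i\in C$.

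Call child $i$ **weak** if $\rho(i)<\rho$, and **strong** otherwise. Let $W$ be the total weight of the weak children, and let $p_i$ be the probability that $i$ is tested. There are four contributions to $\mathbb EX(v)$.

- Recursion on a strong child $i$ contributes at most $(1-p_i)\lambda^\rho w(i)$.
- Recursion on weak children contributes at most $\big(bf^2+(1-\zeta)\lambda^{\rho-1}\big)W$, by the preceding two paragraphs.
- An alarm whose last tested child $e$ has $w(e)\le W$ costs at most $bW$ and requires a fault. It contributes at most $b^2f^2W$.
- If $w(e)>W$, then $e$ and all untested children are strong and have value 0. An alarm then requires the remaining rule to be the constant 1, so the test of $e$ must have failed. Such alarms contribute at most $\sum_{e\text{ strong}}p_e f^2\, b\,w(e)$.

Note that $(1-\zeta)\lambda^{\rho-1}=\lambda^\rho-(\zeta/2)\lambda^{\rho-1}$. By (6), the second and third contributions total at most $\lambda^\rho W$, and the first and fourth total at most $\lambda^\rho(w(v)-W)$. This proves (5). ∎

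#### B.3 Iteration

Reading the whole node is a $(1,1,0)$-certifier. Apply Claim 2 a total of $k=\lceil4b^3\ln(1/\eta)\rceil$ times, using $f=(\log n)^{-2\cdot10^{k-j}}$ in round $j$. The final failure probability is $1/\log^2n\le L^{-c}$. The final cost factor is at most $\eta+20b^5\eta\le L^{-c}$.

Since $k=O(\log L)$, we have $10^k=L^{O(1)}$. So $R$ and $R'$ are $L^{O(1)}$ in every round. Each round multiplies $K$ by $b^2RR'$, which gives $K=L^{O(k)}=2^{O((\log L)^2)}$. ∎

### C. Proof of Lemma 2

We need two standard facts.

**Fact 1.** *At most $n/a+2n/A$ internal nodes have both $w(v)>A$ and $s(v)>a$.*

Call a node large if its weight exceeds $A$. The large nodes with no large child are disjoint, so there are at most $n/A$ of them. Fewer have two or more large children. The light children of the remaining large nodes are pairwise disjoint, so at most $n/a$ of those nodes have $s(v)>a$.

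**Fact 2.** *Let $G$ be a monotone Boolean function of independent bits with means $p_i$. Let $I_i$ be the probability that changing bit $i$ changes $G$. Then $\sum_ip_i(1-p_i)I_i^2\le1/4$.*

This is Bessel's inequality, since the covariance of $G$ with bit $i$ is $p_i(1-p_i)I_i$.

**Scales.** Let $\alpha=L^{-c-1}$, and take an $(\alpha,K,\alpha)$-certifier from Lemma 1. Exchanging 0 and 1 gives a second certifier, for the value 1. Define
$$k=\lceil b\ln(1/\alpha)\rceil,\qquad N_0=2^S,\qquad M_j=N_{j-1}^{8bK},\qquad N_j=M_j^{8bK}\quad(1\le j\le k).$$
Then $\log N_k=S\cdot2^{O((\log L)^3)}=o(\log n)$. If the root has weight at most $N_k$, we simply read it, so assume otherwise.

A **$j$-block** is a maximal node of weight at most $N_j$. For each $j$, the $j$-blocks partition the leaves.

**The algorithm.** First run both certifiers on every $j$-block, for $0\le j\le k$. This has expected cost at most $2(k+1)\alpha n$. A block is **settled** if one of the runs succeeds. A child is **idle** if its parent's rule no longer depends on it once the settled children's values are substituted.

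Next, each internal node independently designates a uniformly random child as **last**. Evaluate the root recursively. At an internal node, evaluate the unsettled, non-idle children other than the last one. Evaluate the last child only if it is unsettled and **pivotal**, meaning that changing its value would change its parent's value. Read any leaf that is reached.

Call a node **cut** if it is last and not pivotal. Call it **exposed** if neither it nor any ancestor is cut. Only exposed nodes are reached. Whether $v$ is exposed is independent of the leaves and designations inside $v$'s subtree.

We bound the cost of reading for three classes of leaves.

**Class 1: leaves in a predictable block.** For a block $B$, let $p=\Pr[x_B=1]$ and $W_B=\max\{w(B),2^S\}$. Call $B$ **predictable** if $\min\{p,1-p\}\le W_B^{-3K}$.

Suppose $p\le W_B^{-3K}$, the other case being symmetric. Map each assignment with $\mu(B)<K$ to a winning assignment by switching fewer than $K$ leaves. This reduces its probability by a factor of at most $2^{SK}$, and each image has at most $W_B^K$ preimages. Hence
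$$\Pr[\mu(B)<K]\le W_B^{2K}p\le2^{-S}\le\alpha .$$
So a predictable block is settled at its likelier value with probability at least $1-2\alpha$. The expected cost for this class is at most $2(k+1)\alpha n$.

**Class 2: leaves in a $j$-block of weight at most $M_j$, for some $j\ge1$.** Fix $j$. The parent $v$ of such a block has $w(v)>N_j$. By Fact 1, at most $3n/M_j^2$ such parents have $s(v)>M_j^2$. Their blocks in this class weigh at most $3bn/M_j$ in total.

Consider the other parents, which have $s(v)\le M_j^2$. The heavy child weighs at least $N_j/2$, so the block is a light child. All the light children are $j$-blocks. Substitute in $g_v$ the likelier values of the predictable light children. There are two cases.

- *The resulting rule is $x_{h(v)}$.* With probability at least $1-2b\alpha$, every light child is then settled or idle. These parents contribute at most $2b\alpha n$ in total.
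- *The resulting rule is not $x_{h(v)}$.* Then some values of the other light children make it constant. Each light child takes its prescribed value with probability at least $M_j^{-6K}$. So $h(v)$ is cut with probability at least $M_j^{-6bK}/b$, independently of whether $v$ is exposed.

Cut children of exposed nodes are pairwise disjoint, so at most $2n/N_j$ of them weigh at least $N_j/2$. The expected number of exposed parents in the second case is therefore at most $2bM_j^{6bK}n/N_j$. The light children of each cost at most $M_j^2$ to read, for a total of at most $2bn/M_j^2$.

Summing over $j$, this class costs $O(k\alpha n)$.

**Class 3: all other leaves.** Let $B'$ be a $j$-block with $j\ge1$ and $w(B')>M_j$. Its value is a monotone function of the independent values of the $(j-1)$-blocks inside it. Call such a block $B$ **decisive** if changing $x_B$ changes $x_{B'}$, and let $I_B$ be the probability of this.

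Sum over the blocks $B$ in $B'$ that are not predictable. Fact 2 gives $\sum I_B^2\le N_{j-1}^{3K}$. By Cauchy–Schwarz,
$$\sum w(B)I_B\le\sqrt{N_{j-1}\,w(B')\,N_{j-1}^{3K}}\le w(B')\sqrt{N_{j-1}^{3K+1}/M_j}\le\alpha\,w(B').$$
So the Class 3 leaves lying in some decisive block have expected total weight at most $k\alpha n$.

Every other Class 3 leaf has at least $k$ nonpivotal nodes on its path to the root, one for each $j$. Given $x$, these nodes are last independently, each with probability at least $1/b$. The leaf is thus exposed with probability at most $(1-1/b)^k\le\alpha$.

The total expected cost is $O(k\alpha n)$, which is at most $n/L^c$. ∎

### D. Proof of Lemma 3

Let $t=\lfloor L-2\sqrt L\rfloor$, and call $v$ **large** if $w(v)>S$. Let $Z$ be the set of large nodes with $s(v)>t$. By Fact 1,
$$|Z|\le n/t+2n/S=(1+o(1))\,n/L .$$

If $u$ is not large, inspect its whole subtree. Otherwise walk down from $u$ through the large nodes, as follows.

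- At a node of $Z$, continue to all large children.
- At any other large node $v$, inspect $v$ and the subtrees of its light children, using at most $t$ inspections. The votes in those subtrees make $x_v$ either a constant or equal to $x_{h(v)}$. In the first case, this branch **stops**. In the second, continue to $h(v)$ if it is large.

Because $g_v$ has no dummies, some assignment to the at most $t$ voters in the light subtrees makes $x_v$ constant. Whether the walk reaches $v$ is independent of those votes. So a visited large node outside $Z$ is a stopping point with probability at least $2^{-t}$.

Stopping points are large and pairwise disjoint, so there are at most $n/S$ of them. The expected number of inspections is therefore at most
$$t\,2^t\,n/S\le L\,2^{-\sqrt L}\,n=o(n/L^c).$$

After the walk, $x_u$ is a known function of unexplored subtrees of weight at most $S$. The walk has not used their votes. Conditional on the walk, their values are thus independent, with means in $[2^{-S},1-2^{-S}]$.

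Propagate constants and contract nodes with one child. The result is either a constant or a priced game with these subtrees as leaves. Reading such a leaf takes no more inspections than its weight. Lemma 2, with $c+1$ in place of $c$, completes the proof. ∎

### E. Proof of Theorem 3

Inspect $Z$. An **evaluation** will mean an application of Lemma 3 with $c=13$.

Since $\beta_i=2\,\mathbb E[F(x)(2x_i-1)]$, Hoeffding's inequality shows that $L^3$ evaluations estimate a given $\beta_i$ within $\pm1/L$, with failure probability $e^{-\Omega(L)}$.

Call a voter **powerful** if $\beta_i\ge1/L$. By Fact 2, there are at most $L^2$ powerful voters. It suffices to find a short list containing them all, estimate each voter on the list, and report 0 for everyone else. We locate them by estimating the influence of groups, following the idea of Goldreich and Levin [11].

**Pieces.** Working upward, mark a node when at least $n/L^4$ voters below it are not yet below a marked node. Also mark the root. Assign every node to the nearest marked node at or above it. This gives at most $L^4+1$ pieces. Each has at most $bn/L^4$ voters and at most $bn/L^4+L^4$ internal nodes.

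**Selecting pieces.** For a piece $P$, let
$$V_P=\operatorname{Var}\big(\mathbb E[F\mid\text{votes in }P]\big).$$
By orthogonality, $\sum_PV_P\le1/4$, and $V_P\ge\beta_i^2/4$ for every voter $i$ in $P$. Also
$$V_P=\mathbb E[F(x)F(x')]-(\mathbb EF)^2,$$
where $x'$ agrees with $x$ on $P$ and is resampled elsewhere.

Both $x$ and $x'$ are uniform. So $O(L^6)$ evaluations per piece estimate every $V_P$ within $\pm1/(16L^2)$, with probability $1-o(1)$. Select the pieces whose estimate is at least $1/(8L^2)$. At most $4L^2$ pieces are then selected, and they contain all powerful voters. Inspect all their internal nodes, at cost $O(n/L^2)$.

**Selecting voters.** For a selected piece with top node $v$, draw $L^2$ uniform coalitions. For each, evaluate the marked nodes immediately below the piece. Since the piece's rules are known, this tells us exactly which of its voters could change $x_v$. List the voters who could do so in at least two of the coalitions.

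Let $I_i\ge\beta_i$ be the probability that voter $i$ can change $x_v$. A powerful voter is missed with probability $e^{-\Omega(L)}$. Any voter is listed with probability at most $L^4I_i^2$, and $\sum_iI_i^2\le1$ within each piece, by Fact 2. The list therefore has expected length at most $4L^6$. With probability $1-o(1)$, it contains every powerful voter and has length at most $L^7$, and all its estimates are accurate.

**Total cost.** Halt with an arbitrary answer if more than $4L^2$ pieces are selected or more than $L^7$ voters are listed. There are then $O(L^{10})$ evaluations, using $O(n/L^3)$ inspections in expectation. Also halt if the evaluations use more than $n/L^2$ inspections, which has probability $O(1/L)$.

The algorithm always makes at most $|Z|+O(n/L^2)\le(1+o(1))\,n/L$ inspections, and it succeeds with probability $1-o(1)$. ∎
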